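# DAFNO: Certifying Dynamic No-Arbitrage for Learned Call-Price Surfaces with Few Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural operator that mixes a fixed dictionary of call-price surfaces can be certified free of *static* arbitrage. We ask whether a linear decoder can also be exactly free of *dynamic* arbitrage, at all strikes and maturities, and how many factors this requires.

We construct an explicit repair layer that achieves this by means of one rare jump. Suppose a market has bounded conditional moments, and its surfaces lie within $\varepsilon$ of an $n$-dimensional space with $r$ term-structure shapes. We show that it is within a fixed power of $\varepsilon$ of an exactly arbitrage-free market with $O((n+r)\log(1/\varepsilon))$ factors. For analytic stochastic volatility models driven by a diffusion on a torus, $\operatorname{polylog}(1/\delta)$ factors therefore suffice for accuracy $\delta$.

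Jumps are necessary: a smooth linear factor model with continuous paths and the correct payoff admits a riskless profit unless its volatility is constant. Finally, a softmax dictionary supports arbitrage-free dynamics from every output if and only if it comes from a regime-switching model, and such models need polynomially many regimes.

## 1 Dynamically Arbitrage-Free Operator Learning

Learned option surfaces are used as training environments for trading and hedging agents. An agent will exploit any arbitrage that its environment contains. For this reason Kratsios, Limmer, Buehler, Horvath and Saqur [1] introduced the arbitrage-free neural operator (AFNO), whose output is a softmax mixture of finitely many arbitrage-free surfaces. They proved that it is universal and that no parameter choice produces static arbitrage.

That certificate concerns a single date. An agent also trades one date against another, so every option price must in addition be a martingale under a common pricing measure. This is an equality for a continuum of contracts, and a low-dimensional decoder has few degrees of freedom with which to meet it.

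Existing models relax either the equality or the low dimension. Cohen, Reisinger and Wang [5] use a linear factor model, observe that its drift condition is overdetermined, and choose factors that reduce the violation. DYSANOS [3] finds a pricing measure numerically for finitely many instruments. Code-book models are exact, but their state is either infinite-dimensional [7, 8] or has one coordinate for each node of a strike–expiry grid, as in [6] and GROMM [4]. Markov chain approximations [12] also rely on a grid.

For interest rates, the analogous question is the consistency problem of [9, 10]. The closest positive result is due to Benth and Krühner [11], who approximate forward curves by arbitrage-free finite-dimensional models at an algebraic rate. Their setting has no strike variable and no convexity constraint. The closest negative result is the theorem of Rogers and Tehranchi [13] on parallel shifts of implied volatility.

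### 1.1 Contributions

#### 1.1.1 Primary Contribution

We introduce the *dynamically arbitrage-free neural operator* (DAFNO). It starts from a generator with $n$ linear factors whose term structures satisfy a recurrence of order $r$. It returns an exactly arbitrage-free market with $n+r+2$ factors (Theorem 4.1).

From this we deduce that approximate factor structure can be made exact at logarithmic cost (Theorem 4.3). No Markov property or smoothness is assumed. For a class of analytic stochastic volatility models, polylogarithmically many factors suffice (Corollary 4.5).

**Why this is challenging.** Projecting a market onto a dictionary leaves a small drift in every option, and any such drift can be an arbitrage. Extra factors can absorb it, but they create new drifts of their own. We find a finite-dimensional family of auxiliary states that has no drift error. Jumps into this family can absorb an arbitrary small error across all strikes.

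Four ingredients are borrowed: the lognormal smoothing of SANOS [2], the resolvent identity behind [14, 15], Carr's randomized horizon [16], and Galerkin projection from model reduction [17].

#### 1.1.2 Secondary Contributions

With continuous paths, a linear decoder forces constant volatility, except when the surface is an exponential polynomial in log-moneyness. This holds on every window of strikes and maturities (Theorem 5.2). We also classify the softmax dictionaries that can be certified dynamically (Theorem 5.4), and we bound from below the size of the resulting models (Proposition 5.5).

**Why this is important.** For the models of Corollary 4.5 with non-constant volatility, the three natural designs compare as follows.

| Design | Size needed for accuracy $\delta$ without arbitrage |
|---|---|
| Smooth dictionary, continuous paths | No finite size suffices |
| Regime switching, observed or hidden | At least $c\,\delta^{-1/9}$ regimes |
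| DAFNO | $\operatorname{polylog}(1/\delta)$ factors |

### 1.2 Organization of the Paper

Section 2 fixes notation and Section 3 defines the architecture. Section 4 states what it achieves, and Section 5 states the obstructions. Proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Markets and Factors

Interest rates are zero, and $\iota(K)=(1-K)^+$.

**Definition 2.1 (Arbitrage-Free Market).** An *arbitrage-free market* is a strictly positive càdlàg martingale $(S_t)_{t\ge0}$ together with its normalized call surfaces
$$c_t(\tau,K)=\mathbb E\big[(S_{t+\tau}/S_t-K)^+\mid\mathcal F_t\big].$$
It *has $N$ factors* if one deterministic linear space of dimension at most $N$ contains $c_t$ almost surely, for every $t$. The same definitions apply in discrete time.

Each call price $S_t\,c_t(T-t,K/S_t)$ is then a martingale with the correct payoff. Hence there is neither static nor dynamic arbitrage under any equivalent measure.

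**Definition 2.2 (Approximation of Markets).** Fix a horizon $H>0$. A market $(S^*,c^*)$ *$\delta$-approximates* $(S,c)$ if the two can be coupled, together with a non-decreasing clock $A$, so that the following holds with probability at least $1-\delta$. For all $t\le H$,
$$|A_t-t|\le\delta,\qquad|\log S^*_t-\log S_{A_t}|\le\delta,\qquad\sup_{\tau\le H,\ K>0}|c^*_t(\tau,K)-c_{A_t}(\tau,K)|\le\delta .$$

### 2.2 Weighted Spaces of Strike Functions

For a finite measure $\mu$ on $(0,\infty)$, put
$$(\mu\star f)(K)=\int z\,f(K/z)\,\mu(dz).$$
Thus $\mu\star\iota$ is the call function of $\mu$. Between measures, $\star$ denotes multiplicative convolution, and $\delta_z$ is the unit mass at $z$. These operations associate and commute.

For $a>0$ define
$$\varpi_a(K)=\min\{K^{1+a},K^{-a}\},\qquad\|f\|_a=\sup_K\frac{|f(K)|}{\varpi_a(K)},\qquad M_a(\mu)=\max\Big\{\int z^{1+a}d\mu,\int z^{-a}d\mu\Big\}.$$
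For a probability measure $\mu$ with mean one,
$$\|\mu\star f\|_a\le M_a(\mu)\|f\|_a,\qquad0\le\mu\star\iota-\iota\le M_a(\mu)\,\varpi_a.\tag{1}$$
The first bound follows from the definitions. For the second, $\mu\star\iota-\iota$ is the smaller of the call and put prices, while $(z-K)^+\le z^{1+a}K^{-a}$ and $(K-z)^+\le K^{1+a}z^{-a}$.

We use two fixed mean-one laws,
$$\nu(dz)=\tfrac23\,\varpi_1(z)z^{-2}dz,\qquad\gamma(dz)=\tfrac38\,\varpi_{1/2}(z)z^{-2}dz.$$
With $\psi=\varpi_1/3$, direct integration gives
$$\nu\star\iota=\iota+\psi,\qquad\gamma\star\iota=\iota+\tfrac12\varpi_{1/2}.\tag{2}$$

## 3 The Dynamically Arbitrage-Free Neural Operator Framework

The architecture runs in discrete time. We write $j$ for the date, $m$ for the time to maturity, and $B$ for the shift $(Bu)(m)=u(m+1)$.

### 3.1 Phase 1: A Linear Generator

**Definition 3.1 (Generator).** A *generator of size $(n,r)$ and defect at most $\eta<\infty$* consists of adapted returns $Z_j>0$ with $\mathbb E_jZ_{j+1}=1$, and adapted surfaces $f_j(m,K)$ with $f_j(0)=\iota$, such that:

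1. The $f_j$ lie in a bounded subset of an $n$-dimensional space $V$, whose elements are bounded and continuous in $K$ for each $m$.
2. Some real polynomial $q$ of degree $r$ satisfies $q(B)f(\cdot,K)=0$ for all $f\in V$ and $K>0$.
3. The *martingale defect*
$$e_j(m)=f_j(m+1)-\mathbb E_j\big[\delta_{Z_{j+1}}\star f_{j+1}(m)\big]$$
satisfies $\|e_j(m)\|_1\le\eta$ almost surely, for all $j$ and $m$.

The surfaces $f_j$ may contain static arbitrage.

**Example 3.2 (Neural Generators).** Take $\beta_i\in(0,1)$ and continuous $g_i$ with $\|g_i\|_1<\infty$. Set
$$f_j(m)=\iota+\sum_iw_{j,i}(1-\beta_i^m)g_i,$$
where $w_j$ is the softmax output of any network fed with the history. Let the returns be conditionally lognormal, with log-variance at most $\bar v$. By (1), every parameter configuration gives a generator, with $\eta=e^{\bar v}+(1+e^{\bar v})\max_i\|g_i\|_1$.

### 3.2 Phase 2: Linear Repair of the Decoder

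Fix an exit probability $p\in(0,1)$ and a smoothing volatility $\varsigma\in(0,1]$. Let $G_m$ be the mean-one lognormal law with log-variance $m\varsigma^2$. Put
$$s=1-p,\qquad b=1-\tfrac p2,\qquad\bar F(m)=\tfrac12(1-b^m),\qquad\alpha_m=(1-\bar F(m))\delta_1+\bar F(m)\nu,$$
and define
$$\mathcal Rf(m)=s^mf(m)+p\sum_{i<m}s^i\,\alpha_{m-1-i}\star\gamma\star f(i).\tag{3}$$
The repaired quote is $G_m\star\mathcal Rf_j(m)$. This map is linear and does not depend on the state, so it can be applied to the dictionary once.

### 3.3 Phase 3: The Exit Jump

Let $\hat q(x)=(x-1)(x-b)\,q(x/s)$. Let $\mathfrak F$ be the set of non-decreasing sequences $F:\mathbb N\to[0,1)$ with $F(0)=0$ and $\hat q(B)F=0$. We call these *run-off states*. In state $F$, the spot makes at most one more move apart from smoothing noise. That move has law $\nu$, and its waiting time has distribution function $F$.

Let $\tilde\gamma$ be the density of $G_1\star\gamma$, and let $\mathcal Ag(z)=2g(z)/z^2-g''(z)$. Define
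$$g_j(m)=\frac sp\,G_1\star\mathcal Re_j(m),\qquad\rho_j=\tilde\gamma+g_j(0)'',$$
$$F_{j,z}(m)=\frac{\tilde\gamma(z)\bar F(m)+\mathcal A\big(g_j(m)-g_j(0)\big)(z)}{\rho_j(z)}.\tag{4}$$
The purpose of (4) is to store the defect at strike $z$ in the waiting time of those scenarios that jump to $z$. All strikes share the same finite-dimensional set $\mathfrak F$.

### 3.4 The End-to-End Framework

**Definition 3.3 (DAFNO).** The DAFNO starts *live*. Let the $\xi_j$ be i.i.d. with law $G_1$. These variables and all draws below use randomness independent of the generator.

- **Live at date $j$.** The quote is $\hat c_j(m)=G_m\star\mathcal Rf_j(m)$. With probability $s$, the next return is $Z_{j+1}\xi_{j+1}$ and the model stays live. With probability $p$, the next return is a draw $z\sim\rho_j$ and the model enters state $F_{j,z}$.
- **In state $F$.** The quote is $\hat c_j(m)=G_m\star(\iota+F(m)\psi)$. With probability $F(1)$, the next return is $\xi_{j+1}$ times a draw from $\nu$, and the new state is $0$. Otherwise the return is $\xi_{j+1}$, and the new state is $F^+=(BF-F(1))/(1-F(1))$.

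The spot $\hat S$ is the running product of the returns.

## 4 Positive Results: DAFNO

**Theorem 4.1 (Dynamic Certificate).** *There is an absolute constant $c_0>0$ with the following property. Take a generator of size $(n,r)$ and defect at most $\eta$, and suppose that*
$$(1-p)\,\eta\le c_0\,p^2\varsigma^2.\tag{5}$$
*Then the DAFNO is well defined, and $(\hat S,\hat c)$ is an arbitrage-free market with $n+r+2$ factors. While it is live,*
$$\sup_K|\hat c_j(m,K)-f_j(m,K)|\le m(\eta+p)+\varsigma\sqrt m .$$

*Proof.* See Appendix A.2. ∎

For any finite $\eta$, condition (5) holds when $p$ is close to one. So every parameter configuration in Example 3.2 can be certified. When $\eta$ is small, one may take $p=\varsigma^2$ of order $\eta^{1/3}$, and the repair is then small too. The repair is not a nearest-point map, so it does not conflict with the non-existence of projections in [1, Theorem 5.1].

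We now turn to approximation in continuous time.

**Setting 4.2.** Fix $H,\lambda>0$. Let $(S,c)$ be an arbitrage-free market such that, for all $t,\tau\ge0$,
$$\mathbb E\big[(S_{t+\tau}/S_t)^3\mid\mathcal F_t\big]\le e^{\lambda\tau},\qquad\mathbb E\big[(S_{t+\tau}/S_t)^{-2}\mid\mathcal F_t\big]\le e^{\lambda\tau}.\tag{6}$$
Call the market *$(n,r,\varepsilon)$-compressible* if there is an $n$-dimensional space $V_0$ of bounded functions on $[0,4H]\times(0,\infty)$, continuous in $K$, such that:

1. for every $t$, the uniform distance from $c_t$ to $V_0$ is almost surely at most $\varepsilon$;
2. the term structures $g(\cdot,K)$, for $g\in V_0$ and $K>0$, lie in one $r$-dimensional space $U_0$.

Condition (6) holds for every continuous model with bounded volatility, however path-dependent. Compressibility is a static property. For instance, a decoder that interpolates linearly between $r$ fixed maturities satisfies condition 2.

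**Theorem 4.3 (Approximate Factor Structure Can Be Made Exact).** *In Setting 4.2 there is a constant $C=C(H,\lambda)$ with the following property. If the market is $(n,r,\varepsilon)$-compressible with $0<\varepsilon\le\frac12$, then it is $C\varepsilon^{1/120}$-approximated by an arbitrage-free market with*
$$C\,(n+r)\log(1/\varepsilon)$$
*factors. That market is a DAFNO run on a Poisson clock.*

The factor representation is exact at all dates, strikes and maturities, including those beyond $H$.

*Proof sketch.* Sample the market on a fine grid, and stop it at an independent random time concentrated near $3H$. The martingale property makes its calendar spreads almost invariant under the shift $B$. Projecting $B$ onto their approximate span produces an exact recurrence, and hence a generator with small defect. Now apply Theorem 4.1. The full proof is in Appendix A.3. ∎

Under (6), the surfaces are uniformly Hölder continuous and decay like $K^{-2}$. Bilinear interpolation therefore gives compressibility for every $\varepsilon$. In particular, DAFNOs are universal among markets satisfying (6).

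### 4.1 Illustration: Stochastic Volatility Models

**Assumption 4.4.** The factor $Y$ takes values in the torus $(\mathbb R/2\pi\mathbb Z)^d$, and
$$dS_t=S_t\,\sigma(Y_t)\cdot dW_t,\qquad dY_t=\beta(Y_t)\,dt+\Gamma(Y_t)\,dW_t.$$
The coefficients are real-analytic. The instantaneous covariance matrix $\mathsf A(y)$ of $(\log S,Y)$ is positive definite for every $y$.

**Corollary 4.5 (Polylogarithmically Many Factors).** *Under Assumption 4.4, for every $\delta\in(0,\frac12]$ the market is $\delta$-approximated by an arbitrage-free market with $O\big(\log^{\max\{d+1,3\}}(1/\delta)\big)$ factors.*

*Proof.* See Appendix A.4. ∎

## 5 Negative Results: Continuous Paths and Softmax Dictionaries

### 5.1 Continuous Factor Models Admit Arbitrage

**Setting 5.1.** Let $O\subseteq(0,\infty)\times\mathbb R$ be an open rectangle of maturities $\tau$ and log-moneyness values $k$. Let $V\subset C^{1,2}(O)$ be finite-dimensional. Under the real-world measure, let $(x,w)$ be a continuous semimartingale in $\mathbb R\times V$. Here $x=\log S$, and $d\langle x\rangle_t=v_t\,dt$ with $v$ right-continuous.

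The call with expiry $T$ and log-strike $\kappa$ trades at $e^{x_t}w_t(T-t,\kappa-x_t)$ while this argument lies in $O$. A *riskless profit* is a bounded predictable position in finitely many calls, held only on a compact part of $O$, whose gains are non-decreasing and not almost surely zero.

Call $g\in V$ *exceptional* if $P(\partial_k)g=0$ on $O$, in the sense of distributions, for some polynomial $P\neq0$.

**Theorem 5.2 (Rigidity).** *In Setting 5.1, suppose that there is no riskless profit. Then there is a deterministic set $\Lambda$ of at most $\dim V$ numbers with the following property. Almost surely, on every time interval during which $w_t$ is not exceptional, $v$ is constant and belongs to $\Lambda$.*

The exception is needed. The quotes $S_t-K+(1+T)K^2/8$ define a three-dimensional model. They are local martingales whenever $S$ is, whatever its volatility. The exception disappears in the two cases of main interest.

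**Corollary 5.3.** *In Setting 5.1, suppose that with positive probability $v$ is not constant in time. Then there is a riskless profit in each of the following cases.*

1. *$O=(0,\bar\tau)\times(k_-,k_+)$ with $k_-<0<k_+$, and $w_t(\tau,k)\to(1-e^k)^+$ as $\tau\downarrow0$.*
2. *$O$ is arbitrary, and $w_t(\tau,k)$ is a convex combination of fixed surfaces $C_i(\tau,e^k)$, where the $C_i$ are statically arbitrage-free, smooth on $(0,\infty)^2$ and real-analytic in strike.*

*Proof of both statements.* See Appendix B.1. ∎

Case 1 covers the factor models of [5] when their representation holds up to expiry. Case 2 covers every fixed-dictionary AFNO with the SANOS decoder of [1], however small the traded window.

### 5.2 Certifiable Softmax Dictionaries Are Regime-Switching

Let $C_1,\dots,C_I$ be continuous call surfaces of strictly positive martingales starting at one. After discarding redundant surfaces, assume that none is a convex combination of the others.

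Call the dictionary *dynamically certifiable* if, for every softmax vector $w$, there is an arbitrage-free market with $c_0=\sum_iw_iC_i$ and with $c_t\in\operatorname{co}\{C_1,\dots,C_I\}$ almost surely for each $t$. The filtration need not be right-continuous.

A *regime-switching model* is a time-homogeneous càdlàg Markov process $(S,J)$ on $(0,\infty)\times\{1,\dots,I\}$ such that $S$ is a martingale and the conditional law of $(S_{t+\tau}/S_t,J_{t+\tau})$ depends on the past only through $J_t$. Thus $(\log S,J)$ is a Markov additive process [20, Chapter XI].

**Theorem 5.4 (Classification).** *A dictionary is dynamically certifiable if and only if there is a regime-switching model with*
$$C_i(\tau,K)=\mathbb E\big[(S_\tau/S_0-K)^+\mid J_0=i\big],\qquad i=1,\dots,I.$$

**Proposition 5.5 (Regime Switching Is Expensive).** *Under Assumption 4.4, suppose that $|\sigma|$ is not constant. If a market $\delta$-approximates the target and its spot follows a regime-switching model with $I$ regimes, then $I\ge c\,\delta^{-1/9}$. The constant $c>0$ depends only on the target and on $H$.*

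*Proof of both statements.* See Appendices B.2 and B.3. ∎

## 6 Conclusion

A linear decoder can be exactly free of dynamic arbitrage with few more factors than a static fit of polynomially higher accuracy requires. Continuous factor dynamics cannot achieve this, and regime switching achieves it only at polynomial cost. One rare jump, combined with a Poisson clock, avoids both obstructions.

The results have limits. The exponent $1/120$ is not optimized, so Theorem 4.3 is most informative when $n$ and $r$ grow slowly with $1/\varepsilon$. The run-off states, reached before $H$ with probability at most $\delta$, are not intended as realistic scenarios. Finally, (6) excludes the uncapped Heston and rough Bergomi models.

## Appendix A. Proofs of Positive Results

Constants $c,C>0$ may change from line to line. They are absolute in A.1 and A.2, and depend only on $H,\lambda$ in A.3.

### A.1 Auxiliary Results

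**Lemma A.1.** *Let $f$ be continuous with $\|f\|_{1/2}<\infty$, and let $g=G_1\star f$.*

1. *$M_{1/2}(\nu)=8/5$, $\ \gamma\star\varpi_1\le2\varpi_{1/2}$, and $\tilde\gamma(z)\ge c\,\varpi_{1/2}(z)z^{-2}$.*
2. *$g$ is smooth, and $\|g\|_{1/2}+\|K^2g''\|_{1/2}\le C\varsigma^{-2}\|f\|_{1/2}$.*
3. *$\int g''(z)\,dz=\int zg''(z)\,dz=0$, and*
$$g=\int(\delta_z\star\iota)\,g''(z)\,dz=\int(\delta_z\star\psi)\,\mathcal Ag(z)\,dz.$$

*Proof.* **1.** The moment is an elementary integral. Computing $\gamma\star\nu\star\iota$ in both orders with (2) gives
$$\gamma\star\varpi_1=\varpi_1+\tfrac32(\nu\star\varpi_{1/2}-\varpi_{1/2})\le\tfrac{19}{10}\varpi_{1/2}.$$
The density of $\gamma$ is $\frac38\min\{z^{-1/2},z^{-5/2}\}$. Convolving with $G_1$ multiplies it by at least $\mathbb E\min\{\xi^{-1/2},\xi^{3/2}\}$, where $\xi\sim G_1$. This factor is bounded below for $\varsigma\le1$.

**2.** In the variable $k=\log K$, the operator $G_1\star$ is convolution with the Gaussian density $\phi$ of mean $\varsigma^2/2$ and variance $\varsigma^2$. Also $K^2\partial_K^2=\partial_k^2-\partial_k$. The claim follows from $\varpi_{1/2}(e^{k-x})\le e^{3|x|/2}\varpi_{1/2}(e^k)$ and
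$$\int(|\phi|+|\phi'|+|\phi''|)\,e^{3|x|/2}\,dx\le C\varsigma^{-2}.$$

**3.** By part 2, $(1+z)g''(z)$ is integrable. The function $g(K)-\int(z-K)^+g''(z)\,dz$ is affine and vanishes at infinity, so it is zero. Hence
$$g(K)=\int zg''-K\int g''+\int(K-z)^+g''.$$
As $K\downarrow0$, the left side and the last term are $O(K^{3/2})$. So both moments vanish.

The last integral in the statement, evaluated at $K$, equals
$$\frac1{3K}\int_0^K(2g-z^2g'')\,dz+\frac{K^2}3\int_K^\infty\Big(\frac{2g}{z^3}-\frac{g''}z\Big)dz.$$
The integrands have primitives $2zg-z^2g'$ and $-g/z^2-g'/z$. Since $g$ and $g'$ are bounded, the sum is $\frac13(2g-Kg')+\frac13(g+Kg')=g(K)$. ∎

### A.2 Proof of Theorem 4.1

We compute $e_j$ from a regular conditional law of $(Z_{j+1},f_{j+1})$, so that it is jointly measurable and continuous in $K$. Condition 1 of Definition 3.1 justifies exchanging $\mathbb E_j$ with convolutions. Fix $j$, and drop it from $e,g,\rho$ and $F_z$.

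**Step 1: Positivity.** We have $\mathcal Re(0)=e(0)$ and $\bar F(m+1)-\bar F(m)=pb^m/4$. Therefore
$$\begin{aligned}\mathcal Re(m+1)-\mathcal Re(m)={}&s^{m+1}e(m+1)-s^me(m)+ps^m\,\gamma\star e(m)\\&+\frac{p^2}4\sum_{i<m}s^ib^{m-1-i}\,(\nu-\delta_1)\star\gamma\star e(i).\end{aligned}$$
Since $\sum_{i<m}s^ib^{m-1-i}\le2b^m/p$, Lemma A.1(1) bounds this by $7\eta b^m$ in the norm $\|\cdot\|_{1/2}$. Parts 1 and 2 of the lemma now give
$$|g(0)''|\le\kappa\,\tilde\gamma,\qquad\big|\mathcal A\big(g(m+1)-g(m)\big)\big|\le\kappa\,b^m\tilde\gamma,\qquad\kappa=\frac{Cs\eta}{p\varsigma^2}.$$

Choose $c_0$ so that (5) implies $\kappa\le p/16$. Then $\rho\ge\frac{15}{16}\tilde\gamma$, and $\rho$ is a mean-one probability density by Lemma A.1(3). Each increment of $\rho(z)F_z$ lies between $\frac34$ and $\frac54$ times the corresponding increment of $\tilde\gamma(z)\bar F$. Thus $F_z$ starts at $0$, increases, and is at most $\frac{16}{15}\cdot\frac54\cdot\frac12=\frac23$.

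**Step 2: The recurrence.** Condition 2 of Definition 3.1 gives $q(B)e=0$. Hence $q(B/s)$ annihilates $m\mapsto s^me(m)$, and also its convolution with any fixed measure.

By (3), $\mathcal Re$ is such a sequence plus two sums of the form $\sum_{i<m}\beta^{m-1-i}u(i)$, where $\beta\in\{1,b\}$ and $q(B/s)u=0$. The operator $B-\beta$ maps such a sum to $u$. So $\hat q(B)\mathcal Re=0$.

The operator $\hat q(B)$ also annihilates $\bar F$ and the constants. It follows that $F_z\in\mathfrak F$, and that $F\in\mathfrak F$ implies $F^+\in\mathfrak F$. The DAFNO is therefore well defined, and all its returns $\hat Z_{j+1}$ have conditional mean one.

**Step 3: The martingale identity.** We claim that
$$\hat c_j(m+1)=\mathbb E_j\big[\delta_{\hat Z_{j+1}}\star\hat c_{j+1}(m)\big].\tag{7}$$
In state $F$, by (2), the right side is
$$G_{m+1}\star\big[F(1)(\iota+\psi)+(1-F(1))(\iota+F^+(m)\psi)\big]=G_{m+1}\star\big(\iota+F(m+1)\psi\big).$$

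In the live state, separate the term $i=0$ in (3) to obtain
$$\mathcal Rf_j(m+1)-s\,\mathbb E_j\big[\delta_{Z_{j+1}}\star\mathcal Rf_{j+1}(m)\big]=p\,\gamma\star\big(\iota+\bar F(m)\psi\big)+s\,\mathcal Re(m).$$
Convolve both sides with $G_{m+1}$. The left side becomes $\hat c_j(m+1)$ minus the contribution to (7) of staying live. By Lemma A.1(3) and (4), the right side becomes
$$p\,G_m\star\Big[\tilde\gamma\star\big(\iota+\bar F(m)\psi\big)+g(m)\Big]=p\int\delta_z\star G_m\star\big(\iota+F_z(m)\psi\big)\,\rho(z)\,dz.$$
This is the contribution of the exit jump, so (7) holds.

Since $\hat c_j(0)=\iota$, iterating (7) gives $\hat c_j(m,K)=\mathbb E_j(\hat S_{j+m}/\hat S_j-K)^+$. So $(\hat S,\hat c)$ is an arbitrage-free market.

**Step 4: Dimension.** The live quotes lie in a linear image of $V$. The sequences with $\hat q(B)F=0$ and $F(0)=0$ form a space of dimension $r+1$. The run-off quotes therefore span at most $r+2$ dimensions.

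**Step 5: Distortion.** Put $X=Z_{j+1}\cdots Z_{j+m}$ and $y_j(m,K)=\mathbb E_j(X-K)^+$. Induction on $m$ gives $|f_j(m)-y_j(m)|\le m\eta$.

Let $X'=\hat S_{j+m}/\hat S_j$. Both $X$ and $X'$ have conditional mean one, so their call functions differ by at most $\mathbb E_j(X-X')^+$. If the model is live at date $j$, then
$$(X-X')^+\le X\big(\mathbf 1_{\{\text{exit within }m\text{ steps}\}}+(1-\xi_{j+1}\cdots\xi_{j+m})^+\big).$$
The two factors are conditionally independent, so
$$|\hat c_j(m)-y_j(m)|\le mp+\varsigma\sqrt m.\tag{8}$$
Adding the two bounds completes the proof. ∎

### A.3 Proof of Theorem 4.3

By enlarging $C$, we may assume that $\varepsilon$ is small. Put
$$M=\lceil\varepsilon^{-1/30}\rceil,\qquad h=4H/M,\qquad L=\big\lceil24\log(1/\varepsilon)+192H(\lambda+1)\big\rceil .$$
By (6) and Jensen's inequality, the conditional law of $S_{t+\tau}/S_t$ has $M_1,M_2\le e^{\lambda\tau}$. In particular, its variance is at most $e^{\lambda\tau}-1$. Together with $0\le c_t\le1$, this gives
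$$|c_t(\tau',K)-c_t(\tau,K)|\le C|\tau'-\tau|^{1/2}.\tag{9}$$

**Step 1: A random horizon.** Run independent trials, one per step, each with success probability $Lh/(3H)$. Let $\zeta$ be the time of the $L$-th success. Let $\ell_j\in\{0,\dots,L\}$ be the number of successes still needed after step $j$.

Write $\pi_\ell(m)$ for the probability of fewer than $\ell$ successes in $m$ trials. For $m\ge M$, the expected number of successes is at least $4L/3$. Chernoff's bound then gives
$$\pi_L(m)\le e^{-Lmh/(96H)}\le\varepsilon\,e^{-(2\lambda+2)mh},\qquad m\ge M.\tag{10}$$

Let $X_j=S_{h(j\wedge\zeta)}$, in the filtration generated by $\mathcal F_{jh}$ and the first $j$ trials. Let $y_j(m,K)$ be its call surfaces. Their calendar spreads are
$$\theta_j(m)=y_j(m+1)-y_j(m)=\pi_{\ell_j}(m)\big[c_{jh}((m+1)h)-c_{jh}(mh)\big].$$
By (1),
$$0\le\theta_j(m)\le\pi_L(m)\,e^{\lambda(m+1)h}\,\varpi_2.\tag{11}$$

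**Step 2: Weighted approximation.** Let $\mathcal H$ be the Hilbert space of sequences with $\|u\|^2=\sum_me^{2mh}u(m)^2$. On it, $\|B\|\le e^{-h}$.

Choose an $\mathcal F_{jh}$-measurable $g_j\in V_0$ within $2\varepsilon$ of $c_{jh}$, taking values in a fixed finite net. Let $R=\varepsilon^{-1/3}$. Let $\chi(K)\in[0,1]$ be a continuous cutoff, equal to $1$ on $[1/R,R]$ and to $0$ outside $[1/(2R),2R]$. Define
$$\theta_j^\circ(m)=\mathbf 1_{\{m<M\}}\,\pi_{\ell_j}(m)\,\chi\cdot\big[g_j((m+1)h)-g_j(mh)\big].$$
All the sequences $\theta^\circ_j(\cdot,K)$ lie in one subspace $U\subset\mathcal H$ of dimension at most $rL$.

Where $\chi>0$ we have $\varpi_1\ge1/(4R^2)$. Where $\chi<1$ we have $\varpi_2\le\varpi_1/R$. With (11), this gives $\|\theta_j(m)-\theta^\circ_j(m)\|_1\le C\varepsilon^{1/3}$ for $m<M$. For $m\ge M$, (10) and (11) give $e^{mh}\|\theta_j(m)\|_1\le\varepsilon e^{-mh}$. Hence
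$$\|\theta_j(\cdot,K)-\theta_j^\circ(\cdot,K)\|\le\eta_1\varpi_1(K),\qquad\eta_1=C\varepsilon^{1/3}h^{-1/2}.\tag{12}$$

**Step 3: An exact recurrence.** Let $P$ be the orthogonal projection onto $U$. The tower property gives
$$B^i\theta_j(\cdot,K)=\mathbb E_j\Big[\frac{X_{j+i}}{X_j}\,\theta_{j+i}\Big(\cdot,\frac{KX_j}{X_{j+i}}\Big)\Big].$$
The integrand vanishes unless $\zeta>j+i$. Apply $I-P$, and use (12), (1) and (10):
$$\|(I-P)B^i\theta_j(\cdot,K)\|\le\eta_1\,\pi_L(i)\,e^{\lambda ih}\,\varpi_1(K)\le C\eta_1e^{-ih}\varpi_1(K).\tag{13}$$

Put $T=PB$, so that $\|T\|\le e^{-h}$. Define
$$\tilde\theta_j(m,K)=\big(T^m\theta^\circ_j(\cdot,K)\big)(0).$$
We have $\theta_j(m,K)=(B^m\theta_j(\cdot,K))(0)$ and
$$T^m-B^m=-\sum_{i=1}^mT^{m-i}(I-P)B^i.$$
By (12) and (13), it follows that $\|\tilde\theta_j(m)-\theta_j(m)\|_1\le C\eta_1(m+1)e^{-mh}$. So the surfaces $f_j(m)=\iota+\sum_{l<m}\tilde\theta_j(l)$ satisfy
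$$\sup_m\|f_j(m)-y_j(m)\|_1\le C\eta_1h^{-2}\le Ch^{15/2}.$$

The $f_j$ take finitely many values. They lie in the span of $\iota$ and $L$ linear images of $V_0$. By the Cayley–Hamilton theorem, this span is annihilated by $q(B)$, where $q(x)=(x-1)\det(x-T|_U)$.

The surfaces $y_j$ have zero defect for the returns $Z_{j+1}=X_{j+1}/X_j$. By (1), $(Z_j,f_j)$ is therefore a generator of size at most $(nL+1,rL+1)$ and defect at most $Ch^{15/2}$.

Take $p=\varsigma^2=h^2$. Then (5) holds for small $h$. Theorem 4.1 yields an arbitrage-free market $(\hat S,\hat c)$ with $(n+r)L+4$ factors.

**Step 4: Continuous time.** Let $\Pi$ be an independent Poisson process of rate $1/h$. Put $S^*_t=S_0\hat S_{\Pi_t}$, with the time-changed filtration enlarged by the history of $\Pi$. This is an arbitrage-free market, with surfaces
$$c^*_t(\tau)=\sum_m\mathbb P(\Pi_\tau=m)\,\hat c_{\Pi_t}(m).$$
This formula is a fixed linear map, so the number of factors does not increase.

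Take $A_t=h\Pi_t$. The successful trials arrive at rate $L/(3H)$, so Chernoff's bound gives $\mathbb P(\zeta\le\Pi_{2H})\le e^{-L/15}\le\varepsilon$. Let $D_t$ be the conditional probability of this event, given the clock and the trials up to time $t$. It is a martingale.

By Doob's and Kolmogorov's inequalities, the following hold outside an event of probability $Ch^{1/2}$:

- $\sup_{t\le H}|A_t-t|\le h^{1/4}$ and $\sup_{t\le H}D_t\le h^{1/4}$;
- $\zeta>\Pi_H$, and no exit occurs during the first $2H/h$ steps;
- $\big|\sum_{i\le j}\log\xi_i\big|\le h^{1/4}$ for all $j\le2H/h$.

On this event, $|\log S_t^*-\log S_{A_t}|\le h^{1/4}$ for $t\le H$. Moreover, $|y_j(m)-c_{jh}(mh)|\le1-\pi_{\ell_j}(m)$. For $t,\tau\le H$ and $j=\Pi_t$, (8) and (9) now give
$$|c_t^*(\tau)-c_{A_t}(\tau)|\le\sum_m\mathbb P(\Pi_\tau=m)\Big[mp+\varsigma\sqrt m+\big(1-\pi_{\ell_j}(m)\big)+C|mh-\tau|^{1/2}\Big].$$
The four terms contribute at most $Hh$, $\sqrt{Hh}$, $D_t$ and $C(Hh)^{1/4}$. Their sum is at most $Ch^{1/4}\le C\varepsilon^{1/120}$. ∎

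### A.4 Proof of Corollary 4.5

The volatility is bounded, so (6) holds. Write $c_t=c(\cdot,\cdot\,;Y_t)$. For $\xi\in\mathbb R$, put $u=\frac12+i\xi$ and $\varphi(\tau,\xi,y)=\mathbb E_y(S_\tau/S_0)^u$. Lewis's formula [18] reads
$$c(\tau,K;y)=1-\frac{\sqrt K}{2\pi}\int\frac{K^{-i\xi}\,\varphi(\tau,\xi,y)}{\xi^2+1/4}\,d\xi .$$
By Itô's formula, $\varphi=e^{\tau L_\xi}1$, where
$$L_\xi=\tfrac12\operatorname{tr}(\Gamma\Gamma^\top\nabla^2)+(\beta+u\Gamma\sigma)\cdot\nabla-\tfrac12\big(\xi^2+\tfrac14\big)|\sigma|^2 .$$

Let $L_{\xi,z}$ be this operator with its coefficients evaluated at $y+z$, where $z\in\mathbb C^d$. Put $\mathbf f=(i\xi f,\nabla f)$. Integration by parts in $L^2$ gives, uniformly in $\xi$,
$$-\langle L_{\xi,z}f,f\rangle=\tfrac12\langle\mathsf A(\cdot+z)\mathbf f,\mathbf f\rangle+O\big((\|\mathbf f\|+\|f\|)\|f\|\big).$$
Since $\mathsf A$ is real and positive definite on the torus, there are $a,\omega>0$ with the following property. For all $\xi$ and all $|\operatorname{Im}z|<2a$, the numerical range of $\omega-L_{\xi,z}$ lies in the sector $|\arg|\le\pi/4$.

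A holomorphic family of closed forms with values in this sector generates contraction semigroups that are holomorphic in the parameter and in $\tau$, for $|\arg\tau|<\pi/4$ [19, Theorems IX.1.24 and IX.2.6]. Thus $\|e^{\tau L_{\xi,z}}\|\le e^{\omega|\tau|}$ there.

Let $\varphi_l$, for $l\in\mathbb Z^d$, be the Fourier coefficients of $\varphi$ in $y$. For real $z$, the $l$-th coefficient of $e^{\tau L_{\xi,z}}1$ is $e^{il\cdot z}\varphi_l$. Continuing this identity to $z=-ial/|l|$ gives $|\varphi_l|\le e^{\omega|\tau|-a|l|}$. Consequently
$$c(\tau,K;y)=1-\sqrt K\sum_le^{il\cdot y}\,\Phi_l(\tau,K).$$
Each $\Phi_l$ is continuous in $K$ and holomorphic in $\tau$ on the sector. It is bounded by $Ce^{-a|l|}$ for $|\tau|\le5H$.

We now make four approximations, each with uniform error $O(\varepsilon)$.

1. Cut off continuously between $K=1/\varepsilon$ and $K=2/\varepsilon$, using (1).
2. Keep only the terms with $|l|\le C\log(1/\varepsilon)$.
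3. Split $[\varepsilon^2,4H]$ into $O(\log(1/\varepsilon))$ intervals with endpoint ratio at most $3/2$. On each, replace $\Phi_l$ by its Taylor polynomial of degree $C\log(1/\varepsilon)$ at the midpoint. The disc there with radius twice the half-length lies in the sector, so Cauchy's estimate applies.
4. For $\tau<\varepsilon^2$, use the value at $\varepsilon^2$, by (9).

Taking real and imaginary parts shows that the market is $(n,r,C\varepsilon)$-compressible with $n=O(\log^d(1/\varepsilon))$ and $r=O(\log^2(1/\varepsilon))$. Apply Theorem 4.3 with $\varepsilon=c\,\delta^{120}$. ∎

## Appendix B. Proofs of Negative Results

### B.1 Proofs of Theorem 5.2 and Corollary 5.3

Write $D=\partial_k$. Replace $V$ by the smallest subspace that almost surely contains the whole path of $w$.

**Step 1: The drift condition.** Let $\mathsf M$ be the local martingale part of $(x,w)$. By Lebesgue decomposition, there is a predictable set of full $dt\otimes d\mathbb P$-measure on which the drift of $(x,w)$ is $\beta\,dt$ and its covariation is $Q\,dt$. We trade only on this set.

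Enumerate the calls with rational $(T,\kappa)$, and exhaust $O$ by compact sets $O_I$. While the $i$-th call lies in $O$, Itô's formula gives its price dynamics as $a_i\,dt+n_i\cdot d\mathsf M$.

Consider those of the first $I$ calls that lie in $O_I$. Project the vector $(a_i)$ onto the space $\{\phi:Q\sum_i\phi_in_i=0\}$, and hold the normalized projection. The gains have no martingale part, and they grow at a rate equal to the length of the projection. Since there is no riskless profit, the projection vanishes almost everywhere.

Hence $a_i=n_i\cdot Q\vartheta$ for some vector $\vartheta$ and all these calls. The non-empty affine spaces of such $\vartheta$ decrease with $I$, so one $\vartheta$ works for every $I$. Put $\beta'=\beta-Q\vartheta$. Written out, the condition is
$$0=-\partial_\tau w+\beta'_x(1-D)w+\beta'_w+\tfrac v2(1-D)^2w+(1-D)Q_{wx}.$$
It holds on a dense subset of $O$, and so on all of $O$. Thus, for almost every $(t,\omega)$,
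$$(2\partial_\tau-v_tD^2)\,w_t=y_t+Dy_t',\tag{14}$$
where $y_t$ and $y'_t$ lie in the span of $w_t$, $\beta_w$ and the $V$-components of the range of $Q$.

We need one more observation. *If $w$ stays in a fixed subspace $V'$ during an open time interval, then $y_t,y'_t\in V'$ for almost every $t$ in that interval.* Indeed, let $\ell$ be a linear functional vanishing on $V'$. Then $\ell(w)$ is constant on the interval. So are its quadratic variation, its local martingale part, and therefore its drift part.

**Step 2: Algebraic decomposition.** By minimality of $V$ and continuity of $w$, the values $w_t$ satisfying (14) span $V$. So $\partial_\tau V\subseteq V+DV+D^2V$. The module of distributions $\mathcal M=\mathbb R[D]V$ is therefore stable under $\partial_\tau$.

Let $\mathbb K=\mathbb R((D^{-1}))$ be the field of formal Laurent series, and let $\mathcal O=\mathbb R[[D^{-1}]]$. Put
$$E=\mathbb K\otimes_{\mathbb R[D]}\mathcal M.$$
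Then $\dim_{\mathbb K}E\le\dim V$. The image $\bar g\in E$ of $g\in V$ vanishes exactly when $g$ is a torsion element, that is, exceptional.

The $\mathcal O$-span $\mathcal L$ of the image of $V$ is a free $\mathcal O$-module that spans $E$. The $\mathbb K$-linear map $\Theta=2D^{-2}\partial_\tau$ preserves $\mathcal L$. Its characteristic polynomial $\chi$ thus has coefficients in $\mathcal O$. Let $\chi^0\in\mathbb R[z]$ be the reduction of $\chi$ modulo $D^{-1}$, and let $\Lambda$ be the set of real roots of $\chi^0$.

By Hensel's lemma, $\chi=\chi_*\prod_{\lambda\in\Lambda}\chi_\lambda$ with pairwise coprime monic factors. Here $\chi_\lambda^0$ is a power of $z-\lambda$, and $\chi_*^0$ has no real root. So $E$ is the direct sum of the spaces $E_i=\ker\chi_i(\Theta)$, for $i\in\Lambda\cup\{*\}$.

Let $\mathrm{pr}_i$ be the associated projections, which commute with $\Theta$. Put $\mathcal L_i=\mathrm{pr}_i\mathcal L$ and
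$$V_{i,l}=\{g\in V:\ \mathrm{pr}_i\bar g\in D^{-l}\mathcal L_i\},\qquad l\ge0.$$
For each $i$, these subspaces decrease from $V$ to $\{g:\mathrm{pr}_i\bar g=0\}$. Only finitely many of them are distinct.

**Step 3: The variance is an eigenvalue.** Fix a typical path. Remove from the time axis the boundaries of the finitely many closed sets $\{t:w_t\in V_{i,l}\}$. What remains is an open dense set $\mathcal T$.

Take a typical $t\in\mathcal T$ and an index $i$ with $e=\mathrm{pr}_i\bar w_t\ne0$. Let $l$ be maximal with $w_t\in V_{i,l}$. The path stays in $V_{i,l}$ near $t$, so $y_t,y_t'\in V_{i,l}$ by Step 1. Multiplying (14) by $D^{-2}$ gives
$$(\Theta-v_t)e\in D^{-l-1}\mathcal L_i.$$
Hence $0=\chi_i(\Theta)e\equiv\chi_i^0(v_t)\,e$ modulo $D^{-l-1}\mathcal L_i$. By maximality of $l$, we get $\chi_i^0(v_t)=0$. This means that $i=v_t\in\Lambda$.

Put $V_\lambda=\{g\in V:\bar g\in E_\lambda\}$. We have shown that, for a dense set of times, either $w_t$ is exceptional, or $v_t\in\Lambda$ and $w_t\in V_{v_t}$. Distinct spaces $V_\lambda$ meet only in exceptional elements.

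Consider a component of the open set of times at which $w_t$ is not exceptional. By continuity and connectedness, $w$ stays in a single $V_\lambda$ there. Then $v=\lambda$ on a dense subset of the component, and on all of it by right-continuity. This proves Theorem 5.2.

**Proof of Corollary 5.3.** It suffices to show that $w_t$ is never exceptional. Suppose that $P(D)w_t=0$ with $P\ne0$. Then every maturity slice lies in the finite-dimensional space $\ker P(D)$ of exponential polynomials.

In case 1, this space would also contain the pointwise limit $(1-e^k)^+$, which is not smooth.

In case 2, analyticity makes a slice an exponential polynomial on all of $\mathbb R$. A non-zero exponential polynomial that tends to $0$ at $+\infty$ is unbounded at $-\infty$. This is impossible for a call slice, whose two limits are $0$ and $1$. ∎

### B.2 Proof of Theorem 5.4

Given a regime-switching model, start it with $S_0=1$ and $J_0\sim w$, and use the filtration generated by $S$. Then $c_t=\sum_i\mathbb P(J_t=i\mid\mathcal F_t)\,C_i$. So the dictionary is certifiable.

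Conversely, suppose that the dictionary is certifiable. Write $C_i(\tau)=\mu_i(\tau)\star\iota$. The laws $\mu_i(\tau)$ are weakly continuous in $\tau$. Let $\mathcal P_h$ be the set of $I\times I$ matrices of non-negative measures on $(0,\infty)$ such that
$$\mu_i(h+\tau)=\sum_jP_{ij}\star\mu_j(\tau)\qquad\text{for all }i\text{ and all }\tau\ge0.$$
These sets have four properties.

1. **Products.** $\mathcal P_h\star\mathcal P_{h'}\subseteq\mathcal P_{h+h'}$, by substitution.
2. **Compactness.** Taking $\tau=0$ shows that row $i$ sums to $\mu_i(h)$. So $\{(h,P):h\le T,\ P\in\mathcal P_h\}$ is weakly compact for each $T$.
3. **Identity.** $\mathcal P_0$ contains only the identity, because no $C_i$ is a convex combination of the others.
4. **Non-emptiness.** In a market started from $w$, write $c_h=\sum_jw_j'C_j$ with measurable weights. Put $P^w_j(dz)=\mathbb E[w_j';\,S_h/S_0\in dz]$. The tower property gives $\sum_iw_i\mu_i(h+\tau)=\sum_jP^w_j\star\mu_j(\tau)$. These measures are dominated by $\sum_i\mu_i(h)$. A weak limit point, as $w$ tends to the $i$-th vertex, gives row $i$ of an element of $\mathcal P_h$.

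For each $n$, choose an element of $\mathcal P_{2^{-n}}$ and form its powers. A diagonal subsequence converges to a semigroup $P_t\in\mathcal P_t$ indexed by dyadic $t$. By properties 2 and 3, $P_t$ tends to the identity as $t\downarrow0$.

The matrices $\int z^{i\xi}P_t(dz)$ are contractions on $\ell^\infty$, so they are uniformly continuous in $t$. With property 2, this extends $P_t$ to a weakly continuous semigroup with $P_t\in\mathcal P_t$ for all $t\ge0$.

This semigroup is a scale-invariant Feller transition function on $(0,\infty)\times\{1,\dots,I\}$. Its row sums are the mean-one laws $\mu_i(t)$. The associated process is the required model. ∎

### B.3 Proof of Proposition 5.5

We may assume that $\delta$ is small. The paths of $\log S$ are $\frac13$-Hölder. So, with probability at least $0.99$,
$$\sup_{t\le H}|\log S_t^*-\log S_t|\le C\delta^{1/3}.$$

Put $t=H/2$ and $m=\lceil\delta^{-2/9}\rceil$. Let $R^+$ be $\sqrt m$ times the Euclidean norm of the $m$ consecutive log-returns of length $m^{-2}$ just after $t$. Define $R^-$ in the same way from the returns just before $t$.

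For the target, freezing $\sigma$ at the start of each window shows that $R^\pm-|\sigma(Y_t)|$ is $O(m^{-1/2})$ in $L^2$. Replacing $S$ by $S^*$ changes $R^\pm$ by at most $Cm\delta^{1/3}$. Hence, with probability at least $0.9$, both statistics of $S^*$ are within $\kappa=C\delta^{1/9}$ of $|\sigma(Y_t)|$.

These two statistics are conditionally independent given the regime $J_t$. By Fubini's theorem, there are numbers $x_1,\dots,x_I$ such that $\mathbb P(|R^+-x_{J_t}|\le2\kappa)\ge0.9$. So, with probability at least $0.8$, the variable $|\sigma(Y_t)|$ lies in a union of $I$ intervals of length $6\kappa$.

The variable $Y_t$ has a density, and $|\sigma|$ is analytic and not constant. The law of $|\sigma(Y_t)|$ is therefore absolutely continuous. This forces $6\kappa I\ge c$. ∎
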